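# Limits of Linear Residual Generators for Fault Estimation in Jacketed Reactors with Arrhenius-Type Kinetics

Claude

*Autonomous unpublished manuscript*

*Abstract*:

A lower bound is derived for linear fault estimators in jacketed stirred-tank reactors with linear sensors and an additive, persistent fault generated by a linear exo-system. The reaction rates are known exactly. They are assumed to be analytic in the concentrations and the inverse temperature, up to infinite temperature, to give global positive solutions, and to have no temperature-independent linear combination. It is shown that a linear residual generator of some order exists if and only if one exists when the rates are treated as unknown inputs, which is a finite rank test. If the test holds, the fault can be estimated linearly from a fixed time window with error $O(\delta)$ under noise of amplitude $\delta$. If it fails, every linear estimator on that window, including time-varying, sampled-data and infinite-dimensional ones, has worst-case error at least a constant times $\delta^{1-\gamma}$, for some problem-dependent $\gamma>0$. Examples show that there is no universal $\gamma$ and that the bound can fail without the jacket. In a case study with $m$ parallel reactions, linear residual generators need $m$ concentration sensors, even with nonlinear output injection, whereas a nonlinear estimator needs one.

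*Keywords*: Nonlinear system fault diagnosis, linear residual generators, reaction invariants, performance limitations

## 1. Introduction

A linear filter is the simplest device that can be used to monitor a process. When it estimates a fault in a nonlinear process exactly, it also has linear error dynamics and needs no scheduling. It is therefore useful to know which processes admit such a filter, and how much is lost by using one when they do not.

For linear systems, the existence of residual generators is settled by parity-space theory (Chow & Willsky, 1984). For nonlinear systems, conditions have been obtained for linear functional observers (Kravaris & Venkateswaran, 2021), for fault detection (Venkateswaran et al., 2022), and for combined detection and estimation (Venkateswaran & Kravaris, 2025). These conditions are necessary and sufficient at a given filter order. When they fail, a higher order might still succeed, and so might a linear filter with delays or time-varying gains.

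The case study of Venkateswaran & Kravaris (2025) is a jacketed reactor, and both of its observers eliminate the reaction rate. This is the principle behind reaction invariants (Asbjørnsen & Fjeld, 1970) and asymptotic observers (Bastin & Dochain, 1990). Its limits are understood when the kinetics are unknown, because the problem is then one of unknown-input observation (Hautus, 1983; Moreno & Dochain, 2008; Darouach, 2026). When the kinetics are known, nonlinear observers can exploit them (Ortega et al., 2019; Kravaris, 2025), and linear filters can be optimized to attenuate their effect (Mohajerin Esfahani & Lygeros, 2016). To our knowledge, it has not been determined whether a linear filter can use known Arrhenius kinetics to cancel their effect exactly.

The present work shows that, in a jacketed reactor satisfying assumptions (A1)–(A4) below, it cannot. Every linear identity satisfied by the reactor trajectories remains valid when the rates are replaced by arbitrary signals. This holds for any number of reactions and for an arbitrarily small operating region. A quantitative version gives a lower bound on the error of all linear estimators on a fixed window.

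The method rests on a principle familiar in statistics: a linear estimator performs no better on a set of signals than on its convex hull (see e.g. Donoho et al., 1990). The new step is to determine the linear hull of the reactor trajectories. After analytic continuation to high temperature, the two thermal modes of the reactor and the jacket turn the inverse temperature into a Cauchy kernel. Superposing these kernels produces arbitrary analytic rate histories.

Section 2 will formulate the problem. Section 3 will prove the main estimate, derive the rank test and the lower bound, and examine their sharpness. Section 4 will apply the results to two reactors.

## 2. Linear fault estimation in a jacketed reactor

Consider a stirred-tank reactor with $m$ reactions, described by:

$$\begin{aligned}
\dot c&=d(c_{in}-c)+Nr\\
\dot\theta&=d(\theta_{in}-\theta)-\kappa(\theta-\theta_J)+hr\\
\dot\theta_J&=d_J(\theta_{J,in}-\theta_J)+\kappa_J(\theta-\theta_J)\\
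r&=\Phi(c,1/\theta)\in\mathbb R^m
\end{aligned}\tag{2.1}$$

Here $c$ is the vector of concentrations, and $\theta,\theta_J$ are the reactor and jacket temperatures. The constants $d,d_J$ are dilution rates and $\kappa,\kappa_J$ are scaled heat transfer coefficients. $N$ is the stoichiometric matrix and $h$ is the row of scaled heats of reaction. The state $x=(c,\theta,\theta_J)\in\mathbb R^n$ is called positive if all its components are positive. We assume:

- **(A1)** $\kappa>0$.
- **(A2)** $\Phi(c,\beta)$ is real analytic on an open set containing $\{c>0,\ \beta\ge0\}$.
- **(A3)** If $q\Phi(c,\beta)$ is independent of $\beta$ for a constant row vector $q$, then $q=0$.
- **(A4)** Solutions of (2.1) with positive initial state exist and stay positive for all $t\ge0$. The same holds for the concentration equation alone with $r=\Phi(c,0)$.

Mass-action and Langmuir–Hinshelwood rates with Arrhenius factors $e^{-E\beta}$ satisfy (A2). Assumption (A3) holds whenever the rates are linearly independent functions that vanish as $\theta\to0$. Dependent rates can first be eliminated by redefining $N$ and $h$.

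Assumption (A4) holds for mass-conserving mass-action networks with positive activation energies. In that case the concentrations are bounded, and every negative term in the equation for a state variable is bounded by a constant times that variable.

Fix a positive steady state $x_s$, not necessarily stable, with rate vector $r_s$. With linear sensors and an additive fault generated by an exo-system, the model becomes

$$\begin{aligned}
\dot x&=M(x-x_s)+S(r-r_s)+Gf, &\qquad \dot x_o&=Rx_o\\
y&=H(x-x_s)+Jf, & f&=Qx_o
\end{aligned}\tag{2.2}$$

where $x_o\in\mathbb R^{n_o}$, $f\in\mathbb R$, all matrices are constant, and

$$M=\begin{bmatrix}-dI&0\\0&W\end{bmatrix},\qquad W=\begin{bmatrix}-d-\kappa&\kappa\\ \kappa_J&-d_J-\kappa_J\end{bmatrix},\qquad S=\begin{bmatrix}N\\h\\0\end{bmatrix}.$$

The fault is persistent: the eigenvalues of $R$ have nonnegative real parts, as for steps, ramps and sinusoids.

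In terms of the extended state $X=(x-x_s,x_o)\in\mathbb R^\nu$, with $\nu=n+n_o$, and $w=r-r_s$,

$$\dot X=M_eX+S_ew,\qquad y=H_eX,\qquad f=Q_eX\tag{2.3}$$

where

$$M_e=\begin{bmatrix}M&GQ\\0&R\end{bmatrix},\quad S_e=\begin{bmatrix}S\\0\end{bmatrix},\quad H_e=[H\ \ JQ],\quad Q_e=[0\ \ Q].$$

The linear system (2.3), with $w$ an arbitrary input, will be called the *relaxed system*. It does not involve the rate laws.

*Linear residual generators*

A linear residual generator of order $s$ has the form

$$\dot z=Az+By,\qquad \hat f=Cz+Dy.\tag{2.4}$$

The matrix $A$ must be Hurwitz, and the series connection of (2.2) and (2.4) must have an invariant manifold $z=T(x,x_o)$ on which $\hat f=f$.

By Proposition 1 of Venkateswaran & Kravaris (2025), such a generator with a given Hurwitz characteristic polynomial $\chi$ exists if and only if there are constant row vectors $v_0,\dots,v_s$ such that

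$$\sum_{k=0}^s v_k\frac{d^ky}{dt^k}+\chi\!\left(\frac d{dt}\right)f=0\tag{2.5}$$

along the reactor trajectories. If (2.5) holds on an open set of states, then by analyticity it holds at all positive states and for all $x_o$.

*General linear estimators*

Fix a window $[0,t_f]$. An *operating set* $\mathcal O$ is an open set of initial values $X(0)$ that contains a point with $x_o=0$, and from which the reactor solutions exist with $x(t)$ positive on the window. It may be arbitrarily small.

A *linear estimator* of $f(t_f)$ is a rule

$$\hat f=\hat f_0+\mathcal F(y+e)\tag{2.6}$$

where $\hat f_0$ is a constant, $e$ is continuous measurement noise, and $\mathcal F$ is a bounded linear functional on continuous signals on $[0,t_f]$. This class contains linear observers of any order with continuous time-varying coefficients and a fixed initial state. It also contains convolution filters and filters using finitely many samples.

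The best worst-case error is

$$\mathcal E(\delta)=\inf_{\hat f_0,\,\mathcal F}\ \sup_{X(0)\in\mathcal O,\ \|e\|_\infty\le\delta}|\hat f-f(t_f)|.\tag{2.7}$$

The estimator may depend on $\delta$, on $\mathcal O$ and on the exact kinetics. No process disturbances are included, since allowing them could only increase the error.

## 3. Existence conditions and the lower bound

Let $\mathcal C$ be the space of continuous $\mathbb R^\nu$-valued functions on $[0,t_f]$, with the supremum norm. For a bounded linear functional $\mu$ on $\mathcal C$, define

$$\omega(\mu)=\sup|\mu(X)-\mu(X')|$$

where $X,X'$ range over the reactor trajectories starting in $\mathcal O$. The following proposition shows that a functional that is nearly constant on these trajectories nearly annihilates the relaxed system.

**Proposition 1:** *Assume (A1)–(A4), and fix a window and an operating set. Let $\xi$ be a solution of the relaxed system whose input $w$ is real analytic on $[0,t_f]$. Then there exist $K>0$ and $\gamma\in(0,1)$ such that every bounded linear functional $\mu$ on $\mathcal C$ satisfies*

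$$|\mu(\xi)|\le K\,\omega(\mu)^\gamma\,\|\mu\|^{1-\gamma}.\tag{3.1}$$

The proof uses two classical results.

*Two-constants theorem* (Ransford, 1995, Section 4.3). Let $P\subset\mathbb C$ be a domain, $P_0\subset P$ a nondegenerate closed segment, and $P_1\subset P$ a compact set. There is $\gamma_0>0$ such that every holomorphic $g$ with $|g|\le1$ on $P$ satisfies

$$\max_{P_1}|g|\le\big(\max_{P_0}|g|\big)^{\gamma_0}.$$

*Hermite–Genocchi formula* (see de Boor, 2005). Let $\psi$ be holomorphic on a convex domain, and let a contour in that domain wind once around $u_1,\dots,u_j$. Then

$$\frac1{2\pi i}\oint\frac{\psi(\zeta)\,d\zeta}{\prod_{l=1}^j(\zeta-u_l)}=\frac1{(j-1)!}\int\psi^{(j-1)}\Big(\sum_{l=1}^j\lambda_lu_l\Big)d\lambda\tag{3.2}$$

where $d\lambda$ is the uniform probability measure on the simplex $\{\lambda_l\ge0,\ \sum\lambda_l=1\}$.

**Proof**: Shrinking $\mathcal O$ can only decrease $\omega$. We may therefore assume that its trajectories are uniformly bounded, so that $\omega(\mu)$ is bounded for $\|\mu\|\le1$. Extend each $\mu$ complex-linearly.

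Call a set of complex-valued continuous functions *dominated* if there are $K,\gamma>0$ such that

$$|\mu(\xi)|\le K\omega(\mu)^\gamma$$

for all $\xi$ in the set and all $\|\mu\|\le1$. Because $\omega$ is bounded, the exponent can always be decreased. Consequently:

- Linear combinations of dominated functions are dominated.
- The integral of a continuous dominated family against a finite measure is dominated.
- If a uniformly bounded family of holomorphic function-valued maps on $P$ has a dominated set of values on $P_0$, then its set of values on $P_1$ is dominated. This follows by applying the two-constants theorem after composition with $\mu$.

By homogeneity in $\mu$, it suffices to show that the given $\xi$ is dominated. In parts i)–v) the exo-system state is zero and is omitted. We write $\mathcal Lw$ for the solution of $\dot\xi=M\xi+Sw$ with $\xi(0)=0$.

i) <u>Continuation to all positive initial states</u>: Let $x_p(t)$ be the fault-free trajectory from the positive state $p$. Choose $p^*$ with $(p^*-x_s,0)\in\mathcal O$, and let $p$ range over a compact set of positive states.

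The positive orthant is convex. By (A2), (A4) and analytic dependence on initial conditions, the maps

$$\lambda\mapsto x_{p^*+\lambda(p-p^*)}-x_{p^*}$$

are holomorphic and uniformly bounded on a common complex neighborhood of $[0,1]$. On a common segment $[0,\lambda_0]$, their values are differences of trajectories from $\mathcal O$, which are dominated by definition. Hence the functions $x_p-x_{p^*}$ form a dominated set.

ii) <u>Expansion at infinite temperature</u>: Let $(a_1(t),a_2(t))$ be the first row of $e^{Wt}$. The off-diagonal entries of $W$ are nonnegative, so $a_1>0$. Put $u=a_2/a_1$. By (A1),

$$u(0)=0,\qquad \dot u=\kappa\,\frac{\det e^{Wt}}{a_1^2}>0.$$

Thus $u$ is an analytic change of time variable, mapping $[0,t_f]$ onto $\mathcal I=[0,u(t_f)]$.

Fix a positive state $p$. For $\zeta\in[-2,-1]$ and $\varepsilon>0$, start the reactor at $p+\varepsilon^{-1}(0,-\zeta,1)$, and write its trajectory as

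$$x(t)=\tilde x(t)+\varepsilon^{-1}\eta_\zeta(t),\qquad \eta_\zeta(t)=\big(0,\ e^{Wt}(-\zeta,1)^\top\big).$$

The $\theta$-component of $\eta_\zeta$ is $a_1(u-\zeta)$. Therefore

$$\dot{\tilde x}=M(\tilde x-x_s)+S\big(\Psi(\tilde x,\sigma)-r_s\big),\qquad \tilde x(0)=p\tag{3.3}$$

where

$$\sigma=\frac{\varepsilon}{a_1(u-\zeta)},\qquad \Psi(x,\sigma)=\Phi\Big(c,\frac{\sigma}{1+\sigma\theta}\Big).$$

At $\varepsilon=0$, (A4) gives a solution $\bar x$ of (3.3) on the whole window, with positive concentrations. By (A2), $\Psi$ is analytic near every point $(\bar x(t),0)$. Hence $\tilde x$ is holomorphic in $\varepsilon$ and bounded on a disc $|\varepsilon|<\varepsilon_0$, uniformly in $\zeta\in[-2,-1]$. Expand

$$\tilde x=\bar x+\sum_{j\ge1}\varepsilon^j\xi_j,\qquad \Psi(\tilde x,\sigma)=\Psi(\bar x,0)+\sum_{j\ge1}\varepsilon^jw_j.$$

Equation (3.3) gives $\xi_j=\mathcal Lw_j$.

The function $\varepsilon(\tilde x-x_{p^*})+\eta_\zeta$ is holomorphic on the disc, and equals $\varepsilon(x-x_{p^*})$ for $\varepsilon>0$. By i), its values for $\varepsilon\in[\varepsilon_0/4,\varepsilon_0/2]$ and $\zeta\in[-2,-1]$ are dominated. So are its values on the circle $|\varepsilon|=\varepsilon_0/2$. Its coefficient of $\varepsilon^{j+1}$ is $\xi_j$. By Cauchy's formula, for every $j\ge1$ the set

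$$\{\xi_j(\cdot,\zeta):\ \zeta\in[-2,-1]\}$$

is dominated.

iii) <u>Structure of the coefficients</u>: Use $u$ as the independent variable. Let $U\subset\mathbb C$ be a bounded convex open neighborhood of $\mathcal I$, which will be shrunk finitely many times.

Call a function of $(u,\zeta)$ a *memory term of degree $j$* if it is a finite sum of expressions

$$u\int_{[0,1]^b}k(u,\tau)\prod_{l=1}^j\big(\rho_l(\tau)u-\zeta\big)^{-1}d\tau.\tag{3.4}$$

Here $k$ is bounded and continuous on $U\times[0,1]^b$ and holomorphic in $u$. Each $\rho_l$ is a product of some of the variables $\tau_1,\dots,\tau_b$, and at least one of these products is nonempty.

Memory terms have the following properties:

- A product of memory terms is a memory term, and the degrees add.
- Multiplication by a bounded holomorphic function of $u$ preserves the degree. Multiplication by $(u-\zeta)^{-1}$ raises it by one.
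- Integration from $0$ to $u$ maps a memory term of degree $j$ to another one. It also maps $k(u)(u-\zeta)^{-j}$ to a memory term of degree $j$. Both facts follow from $\int_0^uF=u\int_0^1F(\tau u)\,d\tau$.

We claim that $\xi_j$ is a memory term of degree $j$, and that

$$w_j=\Gamma_j(u)(u-\zeta)^{-j}+(\text{memory term of degree }j),\qquad \Gamma_j=\frac{\partial_\sigma^j\Psi(\bar x,0)}{j!\,a_1^j}.\tag{3.5}$$

This is proved by the usual Volterra series induction. Taylor's formula expresses $w_j$ as

$$\partial_x\Psi(\bar x,0)\,\xi_j+\Gamma_j(u-\zeta)^{-j}$$

plus finitely many further terms. Each further term is an analytic coefficient times $(u-\zeta)^{-j_0}$ times a nonempty product of components of $\xi_{j_1},\xi_{j_2},\dots$, where $j_1,j_2,\dots<j$ and $j_0+j_1+j_2+\dots=j$. By induction these are memory terms of degree $j$. Solving the linear equation for $\xi_j$ by variation of constants, with $\xi_j(0)=0$, shows that $\xi_j$ is a memory term of degree $j$. Then (3.5) follows.

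In particular, $\xi_j$ and $w_j$ extend holomorphically to $\zeta\in\mathbb C\setminus\mathcal I$, and the identity $\xi_j=\mathcal Lw_j$ persists there. This domain is connected. By ii), the functions $\xi_j(\cdot,\zeta)$ form a dominated set as $\zeta$ ranges over any compact subset of it.

iv) <u>Superposition</u>: Let $\varphi$ be bounded and holomorphic on $U$, and choose $\psi$ with $\psi^{(j-1)}=(j-1)!\,\varphi$. Integrate over a contour in $U$ surrounding $\mathcal I$. By (3.2) and (3.5), for $u\in\mathcal I$,

$$\frac{(-1)^j}{2\pi i}\oint\psi(\zeta)\,w_j(u,\zeta)\,d\zeta=\Gamma_j(u)\varphi(u)+(\mathcal K_j\varphi)(u)\tag{3.6}$$

where $\mathcal K_j\varphi$ is a finite sum of terms

$$u\iint k(u,\tau)\,\varphi(\rho u)\,d\lambda\,d\tau,\qquad \rho=\sum_l\lambda_l\rho_l(\tau).$$

By iii), $\mathcal L(\Gamma_j\varphi+\mathcal K_j\varphi)$ is dominated.

We have $0\le\rho\le1$, so $\mathcal K_j$ acts on the Banach space of bounded holomorphic functions on $U$. Equip this space with the equivalent norm

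$$\|\varphi\|_\Lambda=\sup_{u\in U}e^{-\Lambda|u|}|\varphi(u)|.$$

The operator norm of each term of $\mathcal K_j$ is at most

$$\sup|k|\iint\sup_{u\in U}\Big(|u|\,e^{-\Lambda(1-\rho)|u|}\Big)d\lambda\,d\tau.$$

Since one of the products $\rho_l$ is nonempty, $\rho<1$ almost everywhere. By bounded convergence,

$$\|\mathcal K_j\|_\Lambda\to0\quad\text{as }\Lambda\to\infty.\tag{3.7}$$

v) <u>Generation of arbitrary analytic inputs</u>: Fix a point of $\mathcal I$, corresponding to the time $t$. We claim that the vectors $\Gamma_j$ at this point span $\mathbb R^m$, as $j\ge1$ and the positive state $p$ vary.

Suppose that a row $q$ annihilates all of them. Then $q\Psi(\bar x(t),\sigma)$ is constant near $\sigma=0$. Hence $q\Phi(\bar c(t),\beta)$ is constant in $\beta$, first near zero and then, by analyticity, for all $\beta\ge0$. The flow of the concentration equation with $r=\Phi(c,0)$ is a local diffeomorphism, so $\bar c(t)$ ranges over an open set. By (A2), $q\Phi$ is independent of $\beta$ for all $c>0$. By (A3), $q=0$.

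By compactness of $\mathcal I$, finitely many pairs $(p,j)$ give the columns of a matrix $\Gamma(u)$ that has rank $m$ throughout $\mathcal I$. After shrinking $U$, the right inverse $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ is bounded and holomorphic on $U$.

Sum (3.6) over these pairs, with one scalar function for each pair. This shows that $\mathcal L(\Gamma\varphi+\mathcal K\varphi)$ is dominated for every bounded holomorphic vector $\varphi$, where $\mathcal K$ also satisfies (3.7).

Now let $w$ be any real analytic input, and shrink $U$ so that $w$, as a function of $u$, is bounded and holomorphic on it. The norm of multiplication by $\Gamma^+$ is bounded independently of $\Lambda$. For large $\Lambda$, the operator $I+\mathcal K\Gamma^+$ is therefore invertible by a Neumann series. The choice

$$\varphi=\Gamma^+(I+\mathcal K\Gamma^+)^{-1}w$$

gives $\Gamma\varphi+\mathcal K\varphi=w$. Thus $\mathcal Lw$ is dominated.

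vi) <u>Arbitrary initial values</u>: Let $\xi$ be as in the statement. Since $\mathcal O$ is open, there are trajectories $X,X'$ from $\mathcal O$ with $X(0)-X'(0)=a\,\xi(0)$ for some $a>0$. Their difference is dominated, and it solves the relaxed system with an analytic input. The function $\xi-(X-X')/a$ has zero initial value and analytic input, so it is dominated by v). Hence $\xi$ is dominated. □

*Remark 3.1*: The high temperatures occur only in the proof. The statement concerns trajectories from $\mathcal O$ alone. It therefore applies to any reactor whose rates agree, in the region actually visited, with formulas satisfying (A2)–(A4).

*Remark 3.2*: Suppose that (2.5) holds for the reactor. Multiplying it by a test function on $(0,t_f)$ and integrating by parts gives a functional $\mu$ with $\omega(\mu)=0$. By Proposition 1, (2.5) then holds for every analytic solution of the relaxed system. These solutions realize all initial states and all finite lists of derivatives of $w$. So (2.5) is the linear parity-space condition with disturbance matrix $S$ (Venkateswaran & Kravaris, 2025, eq. (3.22)). In other words, *every parity relation designed for the exact kinetics is automatically decoupled from arbitrary errors in the rates*. Taking $n_o=0$ gives the same conclusion for parity relations used only for detection.

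### The rank test and the error bound

Let $\mathcal R_0$ be the row space of $H_e$, and define

$$\mathcal R_{k+1}=\mathcal R_k+\{qM_e:\ q\in\mathcal R_k,\ qS_e=0\}.$$

This increasing sequence is stationary from $k=\nu-1$ on. Denote its limit by $\mathcal R$, and consider the condition

$$Q_e\in\mathcal R.\tag{3.8}$$

This is the standard condition of strong functional observability of $f$ in the relaxed system (Hautus, 1983; Darouach, 2026). It says that $y\equiv0$ implies $f\equiv0$. Part (a) of the next proposition is a consequence of linear theory. Part (b) is the lower bound.

**Proposition 2:** *Assume (A1)–(A4), and fix a window and an operating set.*

*(a) If (3.8) holds, then a linear residual generator (2.4) exists for every monic Hurwitz polynomial $\chi$ of degree $s\ge\nu-1$. Moreover, $\mathcal E(\delta)\le K\delta$ for some constant $K$.*

*(b) If (3.8) fails, then no linear residual generator of any order exists, and no linear estimator (2.6) is exact on $\mathcal O$ in the absence of noise. Moreover, there are $K>0$ and $\gamma\in(0,1)$ such that*

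$$\mathcal E(\delta)\ge K^{-1}\delta^{1-\gamma},\qquad 0<\delta\le1.\tag{3.9}$$

**Proof**: i) <u>Part (a)</u>: If $qS_e=0$, then $qM_eX=d(qX)/dt$. By induction, for each $q\in\mathcal R_k$ the signal $qX$ is a fixed linear combination of $y,\dots,y^{(k)}$ along all smooth solutions of (2.3).

The rows $Q_eM_e^k=[0\ \ QR^k]$ annihilate $S_e$, so by (3.8) they all belong to $\mathcal R$. Hence $\chi(d/dt)f$ is a linear combination of $y,\dots,y^{(\nu-1)}$, which gives (2.5).

Likewise, $f=\sum_{k<\nu}\bar v_ky^{(k)}$ for constant rows $\bar v_k$. The fault signals form a finite-dimensional space whose elements are separated by test functions. So there is a test function $\psi$ on $(0,t_f)$ with $\int\psi f\,dt=f(t_f)$ for every fault signal. Integration by parts gives

$$f(t_f)=\int_0^{t_f}\sum_{k<\nu}(-1)^k\psi^{(k)}\,\bar v_k\,y\,dt.$$

This is an exact linear estimator, and its error under noise is at most $K\delta$.

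ii) <u>Part (b)</u>: Let $\mathcal V$ be the subspace annihilated by $\mathcal R$. Then $H_e\mathcal V=0$. A row $q$ that annihilates $\mathcal V+\operatorname{im}S_e$ lies in $\mathcal R$ and satisfies $qS_e=0$, so $qM_e\in\mathcal R$. It follows that

$$M_e\mathcal V\subset\mathcal V+\operatorname{im}S_e.$$

Hence $\mathcal V$ is invariant under $M_e+S_eF$ for some matrix $F$. Since (3.8) fails, there is $\xi_f\in\mathcal V$ with $Q_e\xi_f=1$. The function

$$\xi(t)=e^{(M_e+S_eF)(t-t_f)}\xi_f$$

solves the relaxed system with an analytic input, and has $y\equiv0$ and $f(t_f)=1$.

If a residual generator existed, Remark 3.2 would give $\chi(d/dt)f=0$ along $\xi$. The characteristic polynomial of $R$ also annihilates $f$, and it has no root in common with $\chi$. This forces $f\equiv0$, a contradiction.

For a linear estimator (2.6), put $\mu(X)=\mathcal F(H_eX)-Q_eX(t_f)$. Then $\mu(\xi)=-1$. By Proposition 1, $\omega(\mu)>0$, so the estimator is not exact. Its worst-case error is

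$$\Delta=\sup_{X(0)\in\mathcal O}|\hat f_0+\mu(X)|+\delta\|\mathcal F\|.$$

Thus $\omega(\mu)\le2\Delta$ and $\|\mathcal F\|\le\Delta/\delta$. Inequality (3.1) gives

$$1\le K_1\,\Delta^\gamma(1+\Delta/\delta)^{1-\gamma}$$

with $K_1,\gamma$ independent of the estimator and of $\delta$. If $\Delta\ge\delta$, this yields $\Delta\ge\delta^{1-\gamma}/(2K_1)$. If $\Delta<\delta$, it yields $\Delta\ge(2K_1)^{-1/\gamma}$. Both cases imply (3.9). □

*Remark 3.3*: The window is fixed in (3.9). The bound does not exclude estimates that converge because the reactor itself settles. For example, a sensor bias can eventually be read off at a stable steady state, at a speed determined by the process.

### Sharpness of the power law

The exponent in (3.9) is not explicit. The following example shows that no universal value of $\gamma$ is possible. Consider

$$\dot c=-c+e^{-1/\theta},\qquad y=c+f$$

with a step fault, and with $d=1$, $\kappa=2$, $d_J=3$, $\kappa_J=1$, $h=0$, $\theta_{in}=\theta_{J,in}=1$. Here and in the remaining examples, outputs are written without subtracting their steady-state values.

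Assumptions (A1)–(A4) hold. Condition (3.8) fails, because a constant input $w=-f$ hides the bias in the relaxed system. So (3.9) applies on every operating set.

The eigenvalues of $W$ are $-2$ and $-5$. With $z=e^{-t}$, we have $\theta=1+p_1z^2+p_2z^5$. Fix $\varrho>2$, and take a bounded operating set on which $|\theta-1|\le1/2$ for all complex $|z|\le2\varrho$. Then

$$e^{-1/\theta}=e^{-1}+\sum_{k\ge2}b_kz^k,\qquad y=Y(z)=f+e^{-1}+b_1z+\sum_{k\ge2}\frac{b_k}{1-k}z^k$$

where $b_1$ is fixed by the initial state. The functions $Y$ are holomorphic and uniformly bounded on $|z|\le\varrho$.

Estimate $f=Y(0)-e^{-1}$ by polynomial interpolation at $k+1$ equally spaced points of $[e^{-t_f},1]$. Cauchy's remainder formula bounds the interpolation error by a constant times $(\varrho-1)^{-k}$. The absolute values of the Lagrange weights sum to at most

$$\frac1{k!}\Big(\frac{2k}{1-e^{-t_f}}\Big)^k\le K_0^k,\qquad K_0=\frac{2e}{1-e^{-t_f}}.$$

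Choosing $k$ to balance the two contributions gives

$$\mathcal E(\delta)=O(\delta^a),\qquad a=\frac{\log(\varrho-1)}{\log(\varrho-1)+\log K_0}.$$

So $\mathcal E(\delta)$ lies between two fractional powers of $\delta$ in this example. Also, $a\to1$ as $\varrho\to\infty$, so $\gamma$ must tend to zero as the operating set shrinks in this way.

### The role of the jacket

Without (A1), a filter of infinite order can succeed where every generator (2.4) fails.

**Proposition 3:** *Consider the system*

$$\dot c_1=-c_1+e^{-1/\theta},\qquad \dot c_2=-c_2+e^{-2/\theta},\qquad \dot\theta=1-\theta$$

*with outputs $y_1=c_1+f$, $y_2=c_2$ and a step fault. It has $\kappa=0$ and satisfies (A2)–(A4). Condition (3.8) fails and no linear residual generator of any order exists. Nevertheless, on every window there is an exact linear estimator with a smooth kernel.*

**Proof**: Condition (3.8) fails as in the previous example. Write $\beta=1/\theta$, $r_j=e^{-j\beta}$ and $\partial=d/dt$. Then $\partial\beta=\beta-\beta^2$.

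i) <u>No finite order</u>: Relation (2.5) would read

$$q_1(\partial)y_1+q_2(\partial)y_2+\chi(0)f=\text{const}$$

for polynomials $q_1,q_2$. The coefficient of $f$ gives $q_1(0)=-\chi(0)\ne0$. Setting $f=0$ and applying $\partial+1$ shows that $q_1(\partial)r_1+q_2(\partial)r_2$ is constant.

For $q_j\neq0$, the function $q_j(\partial)r_j$ is $e^{-j\beta}$ times a nonzero polynomial in $\beta$, of degree $2\deg q_j$. The functions $1,e^{-\beta},e^{-2\beta}$ are linearly independent over polynomials. Hence $q_1=0$, a contradiction.

ii) <u>An exact estimator</u>: We have $\beta^{k+1}=(1-\partial/k)\beta^k$. For a test function $\phi$, integration by parts gives

$$\int\phi\,\beta^k\,dt=\int\big(\Pi_k(\partial)\phi\big)\beta\,dt,\qquad \Pi_k(\lambda)=\prod_{l=1}^{k-1}\Big(1+\frac\lambda l\Big).$$

Define

$$P_j(\lambda)=\sum_{k\ge1}\frac{(-j)^k}{k!}\,\Pi_k(\lambda),\qquad j=1,2.$$

Since $|\Pi_k(\lambda)|\le2^{k-1}(k^{k-1}+|\lambda|^{k-1})/(k-1)!$, the sum of the absolute values of the terms is at most $Ke^{K\sqrt{|\lambda|}}$.

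Let $\mathcal G$ be the space of test functions, supported in a fixed compact subinterval of $(0,t_f)$, whose Fourier transforms are $O(e^{-a|\Omega|^{2/3}})$ for some $a>0$. It contains a function $\psi$ with integral one, namely a bump function of Gevrey class $3/2$ (Hörmander, 1983, Section 1.3).

By the preceding bound, the series for $P_j(\partial)\phi$ converges uniformly for $\phi\in\mathcal G$. The operators $P_j(\partial)$ preserve $\mathcal G$ and commute, and

$$\int\phi\,(r_j-1)\,dt=\int\big(P_j(\partial)\phi\big)\beta\,dt.$$

With $\psi_1=P_2(\partial)\psi$ and $\psi_2=P_1(\partial)\psi$, it follows that

$$\int\psi_1(r_1-1)\,dt=\int\psi_2(r_2-1)\,dt.$$

Substitute $r_1=\dot y_1+y_1-f$ and $r_2=\dot y_2+y_2$, and use $\int\psi_1dt=P_2(0)=e^{-2}-1$. The result is

$$f=\frac1{e^{-2}-1}\int_0^{t_f}\Big[(\psi_1-\dot\psi_1)y_1-(\psi_2-\dot\psi_2)y_2-\psi_1+\psi_2\Big]dt.$$

This is an exact estimator of the form (2.6). □

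## 4. Application: Sensor requirements in exothermic reactors

*The N-methyl pyridine oxidation reactor*

The reactor of Venkateswaran & Kravaris (2025, Section 4) has the form (2.1), with one exothermic reaction that consumes species A and B. Its nominal rate is analytic in $(c,1/\theta)$, vanishes as $\theta\to0$, and is bounded by a constant times $c_Ac_B$. Thus (A1)–(A4) hold.

By Remark 3.2, requiring decoupling from the rate uncertainty cost nothing in that design. With perfectly known kinetics, the admissible parity vectors would have been the same at every order.

Consider now a step fault in the feed concentration of B, which adds $df$ to $\dot c_B$. The measurements are $c_A$, $\theta$ and $\theta_J$. The relaxed system has a constant solution with $w=0$ in which only $c_B$ deviates, by the amount $f$. So (3.8) fails. Although this fault changes the measurements through the reaction rate, no linear residual generator of any order estimates it, and (3.9) applies.

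*Parallel reactions with an analyzer bias*

Consider $m\ge2$ exothermic first-order reactions:

$$\begin{aligned}
\dot c_j&=d(c_{j,in}-c_j)-k_j(\theta)c_j,\qquad k_j(\theta)=k_{j0}e^{-E_j/\theta},\quad j=1,\dots,m\\
\dot\theta&=d(\theta_{in}-\theta)-\kappa(\theta-\theta_J)+\sum_{j=1}^mh_jk_j(\theta)c_j
\end{aligned}\tag{4.1}$$

The jacket equation is that of (2.1). All parameters are positive, and the $E_j$ are distinct. Assumptions (A1)–(A4) hold. A positive steady state exists, by the intermediate value theorem applied to the steady-state energy balance.

The measurements are $\theta$, $\theta_J$, a biased analyzer $y_1=c_1+f$ with a step fault, and any subset of $c_2,\dots,c_m$. The steady-state reading of $y_1$ is linear in $f$, so steady-state behavior gives no reason for a linear estimator to fail.

For this reactor we can also treat generators with nonlinear output injection:

$$\dot z=Az+\mathcal B(y),\qquad \hat f=Cz+\mathcal D(y)\tag{4.2}$$

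where $A$ is Hurwitz and $\mathcal B,\mathcal D$ are smooth. These are outside the scope of Proposition 2, and in other problems they can use the kinetics (Kravaris, 2025).

By Proposition 1′ of Venkateswaran & Kravaris (2025), a generator (4.2) for a step fault requires smooth functions $v_k$ such that

$$\sum_{k=0}^sL^k\big(v_k(y)\big)+\alpha f=0,\qquad \alpha=\chi(0)\ne0\tag{4.3}$$

where $L$ is the Lie derivative along the extended system.

**Proposition 4:** *For reactor (4.1) with the above measurements:*

*(a) Condition (3.8) holds if and only if all of $c_2,\dots,c_m$ are measured.*

*(b) If one of them is unmeasured, no generator (4.2) of any order exists on any open set of positive states and faults.*

*(c) A nonlinear estimator using only $y_1$ and $\theta$ is exact. Its error under noise is $O(\delta)$ on every bounded operating set whose trajectories stay in a compact set of positive states.*

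**Proof**: i) <u>Part (a)</u>: Work with the deviation variables of the relaxed system. If all concentrations are measured, $y\equiv0$ gives $c_1=-f$, $w_1=df$, and $w_j=0$ for $j\ge2$. The energy balance then gives $h_1df=0$, so $f=0$.

If, say, $c_2$ is unmeasured, take

$$f=1,\quad c_1=-1,\quad c_2=h_1/h_2,\quad w_1=d,\quad w_2=-dh_1/h_2$$

with all other deviations zero. This is a constant solution with $y\equiv0$, so (3.8) fails.

ii) <u>Part (b)</u>: We may suppose that only $c_2$ is unmeasured. Use $(y,c_2,f)$ as coordinates and restrict $y$ to an open box. The left side of (4.3) is a polynomial in $(c_2,f)$, so it vanishes for all real values of these two variables. The only part of $L$ that raises the degree in $(c_2,f)$ is

$$\bar L=\ell\,\partial_\theta+f\,g\,\partial_{y_1},\qquad \ell=h_2k_2(\theta)c_2-h_1k_1(\theta)f,\qquad g=d+k_1(\theta).$$

We claim that if $\bar L^kv=0$ for all $(c_2,f)$, where $v=v(y)$ and $k\ge1$, then $v$ is independent of $\theta$ and $y_1$.

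Freeze the other measured variables. For any $\theta_0$, take $f=1$ and choose $c_2$ so that $\ell(\theta_0)=0$. Then

$$\ell'(\theta_0)=\frac{h_1k_1(\theta_0)(E_2-E_1)}{\theta_0^2}\ne0.$$

For a function $q(\theta)$ we have $(\bar L^kq)'(\theta_0)=\ell'(\theta_0)^kq'(\theta_0)$. Therefore

$$\bar L^kq=0\quad\Longrightarrow\quad q'(\theta_0)=0.\tag{4.4}$$

On the line $\theta=\theta_0$, the equation $\bar L^kv=0$ reads $g(\theta_0)^k\partial_{y_1}^kv=0$. Since $\theta_0$ is arbitrary, $v$ is a polynomial in $y_1$. The operator $\partial_{y_1}$ commutes with $\bar L$, so the leading coefficient of $v$ is annihilated by $\bar L^k$. By (4.4), it is constant in $\theta$.

Suppose that the degree in $y_1$ is positive. Differentiating in $y_1$ and normalizing gives a function $y_1+V(\theta)$ annihilated by $\bar L^k$. Apply (4.4) to $q=\bar L(y_1+V)=g+\ell V'$. This gives

$$V'(\theta_0)=-\frac{g'(\theta_0)}{\ell'(\theta_0)}=\frac{E_1}{h_1(E_1-E_2)}.$$

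So $V$ is affine with nonzero slope. Now taking $f=0$ and $c_2=1/h_2$ gives $(k_2\partial_\theta)^k\theta=0$. But $(k_2\partial_\theta)^k\theta=k_2^k\,\pi_k(1/\theta)$, where

$$\pi_1=1,\qquad \pi_{k+1}(\beta)=\beta^2\big(kE_2\pi_k(\beta)-\pi_k'(\beta)\big).$$

These polynomials are all nonzero. This contradiction proves the claim.

Return to (4.3). If $s\ge2$, its part of degree $s$ gives $\bar L^sv_s=0$. If $s=1$, its linear part gives $\bar Lv_1=-\alpha f$, and hence $\bar L^2v_1=0$. In both cases $v_s$ is independent of $\theta$ and $y_1$.

It follows that $Lv_s$ is a function of $y$ alone and can be absorbed into $v_{s-1}$, lowering $s$ by one. Repeating this leads to $v_0(y)+\alpha f=0$. That is impossible, because $y$ and $f$ are independent coordinates.

iii) <u>Part (c)</u>: Integrating $\dot y_1=dc_{1,in}-g(\theta)(y_1-f)$ gives

$$f=\frac{y_1(t_f)-y_1(0)+\int_0^{t_f}\big(g(\theta)y_1-dc_{1,in}\big)dt}{\int_0^{t_f}g(\theta)\,dt}.$$

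The denominator is at least $d\,t_f$. The right side is therefore Lipschitz in $(y_1,\theta)$, in the supremum norm, near the trajectories considered. □

## 5. Conclusions

Linear fault estimation has been studied for jacketed reactors with linear sensors and additive exo-system faults. Under (A1)–(A4), the conditions of Venkateswaran & Kravaris (2025) for linear residual generators reduce, at every order, to the parity-space conditions of a linear system with unknown rates. One rank test decides whether a generator exists.

When the test fails, higher order, time variation and delays cannot make a linear estimator exact on a fixed window. The ratio of the best worst-case error to the noise amplitude then diverges at least as fast as a negative power of that amplitude. The exponent has not been determined, and it necessarily depends on the problem. The result can fail without a jacket. For generators with nonlinear output injection, nonexistence has been proved only for the reactor (4.1).
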